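\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\def\rf{\par\noindent\hangindent\parindent}

\begin{document}
\baselineskip=18pt

\begin{center}
{\large\bf A SHORT PROOF OF THE KABAILA--GIRI UPPER BOUND ON THE MINIMUM
COVERAGE PROBABILITY AFTER MODEL SELECTION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
{\large\bf Summary}
\end{center}

\noindent Suppose that variables in a normal linear regression are selected by AIC, BIC,
Mallows' $C_P$, adjusted $R^2$ or $t$-tests, and that the usual confidence interval is then
computed from the selected model. Kabaila and Giri bounded the minimum coverage probability of
this interval from above, in finite samples, by reducing the problem to a choice between two
models. We give a short, self-contained proof of their result. The reduction is made for each
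fixed error vector and for all of the selection methods at once. It uses only the
equivariance of least squares and bounded convergence, and so it remains valid for non-normal
errors.

\bigskip

\noindent {\sl Key words:} AIC; BIC; equivariance; naive confidence interval; variable selection.

\bigskip

\begin{center}
{\large\bf 1. Introduction}
\end{center}

A regression analysis often uses one data set twice, first to decide which variables to keep
and then to compute a confidence interval. An interval that makes no allowance for the first
step is called `naive'. Its coverage probability can be much smaller than the nominal value,
and it is useful to be able to tell from the design matrix when this will happen.

Hurvich \& Tsai (1990) exhibit poor coverage in examples, and Kabaila (2005) assesses the
minimum coverage probability by simulation. Kabaila \& Leeb (2006) bound this minimum from above
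in large samples. The finite sample bound that concerns us is due to Kabaila \& Giri (2009).
Among later papers, Kabaila \& Farchione (2010) treat a preliminary $F$ test, Kabaila \& Mainzer
(2017) analyse the choice between two nested models, and Kabaila (2017) carries the method of
Kabaila \& Giri over to model averaged intervals.

The setting is the model
\begin{equation*}
Y=X\beta+\varepsilon, \qquad \varepsilon\sim N(0,\sigma^2I_n),
\end{equation*}
in which $\beta\in\mathbb{R}^p$ and $\sigma>0$ are unknown. The known matrix $X$ has linearly
independent columns $x_1,\ldots,x_p$, and $m=n-p\ge1$. An interval with nominal coverage
$1-\alpha$ is wanted for $\theta=a^T\beta$, where $a\ne0$ is given. The selection procedure may
delete any of the variables indexed by $J=\{q+1,\ldots,p\}$, where $1\le q<p$.

Kabaila \& Giri show that the minimum coverage probability of the naive interval is at most any
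coverage probability obtained when only some of these variables may be deleted. They then
express the latter as a double integral when only $x_p$ may be deleted. Their proof of the
reduction draws on the proofs in Kabaila (2005) to identify the parameters on which the coverage
depends. It then lets the coefficients of the variables to be retained tend to infinity. A matrix
formula for restricted least squares and the noncentral chi-squared distribution are used to
argue, method by method, that each unwanted model has vanishing probability. Finally, the
coverage event is split according to the model selected.

We keep their idea of sending coefficients to infinity, but we hold $\varepsilon$ fixed while
doing so. The residuals of a model that retains the growing coefficients then do not change at
all, while those of every other model diverge. This one observation replaces the other steps
just listed, and no distribution has to be found. The equivariance behind it is classical. Its
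consequence for the parameters on which coverage depends is known from Kabaila (2005, Theorem 1);
see also Kabaila (2017, Lemma 1).

Section 2 states the reduction and Section 3 the bound. Together they contain Theorems 1--3 and
Corollary 1 of Kabaila \& Giri (2009), numbered as in the arXiv version. Section 4 illustrates
the bound in an extreme case. The proofs are in the appendices.

\bigskip

\begin{center}
{\large\bf 2. A preliminary result}
\end{center}

For $K\subseteq J$, `model $K$' is the model in which $\beta_j=0$ for all $j\in K$. Write
$\hat\beta_K$ for its least squares estimator of $\beta$ and $R_K$ for the projection onto the
orthogonal complement of $\{x_j:j\notin K\}$. Its residual sum of squares is
$RSS_K=\|R_KY\|^2$. We drop the subscript when $K=\emptyset$, and we discard the null event
$RSS=0$. The usual interval for $\theta$ in model $K$ is
\begin{equation*}
I(K)=\left[\,a^T\hat\beta_K\pm t(m+|K|)\sqrt{\frac{v(K)\,RSS_K}{m+|K|}}\,\right],
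\end{equation*}
where $t(\nu)$ is the $1-\alpha/2$ quantile of the $t_\nu$ distribution and
$v(K)=\text{var}(a^T\hat\beta_K)/\sigma^2$ depends only on $X$, $a$ and $K$.

Put $r_K=RSS_K/RSS$. The full-model $t$-statistic $T_j$ for the hypothesis $\beta_j=0$ satisfies
$T_j^2=m(r_{\{j\}}-1)$. Each of the following methods selects a model by minimizing a criterion
$Q(K)$, from which we have removed terms and positive factors that do not involve $K$. The last
column defines a number $d\ge0$ for use in Section 3.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
 & $Q(K)$ & $d^2$\\
\hline
Method 1 (AIC, BIC) & $n\ln r_K-2f(n)|K|$ & $m(e^{2f(n)/n}-1)$\\
Method 2 (Mallows' $C_P$) & $m\,r_K-2|K|$ & $2$\\
Method 3 (adjusted $R^2$) & $r_K/(m+|K|)$ & $1$\\
Method 4 ($t$-tests) & $\sum_{j\in K}(T_j^2-d_j^2)$ & $d_p^2$\\
\hline
\end{tabular}
\end{center}

\noindent AIC corresponds to $f(n)=1$ and BIC to $f(n)=\frac12\ln n$. In Method 4, $d_j>0$ is
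the critical value of the $j$th test, and the sum is minimized by deleting the variables with
$|T_j|<d_j$. Ties are broken by a fixed ordering of the subsets of $J$, smaller sets
first.\footnote{Any other rule gives the same coverage, since ties have probability zero.
A tie between $K\ne K'$ amounts to the vanishing of a quadratic form in $Y$, and this form is
nonzero at $Y=x_j$ when $j$ belongs to just one of $K$ and $K'$.}

For $L\subseteq J$, let $K_L$ minimize $Q(K)$ over $K\subseteq L$, and define
\begin{equation*}
c_L(\beta,\sigma)=P_{\beta,\sigma}\big(\theta\in I(K_L)\big).
\end{equation*}
Thus the naive interval is $I(K_J)$, and its minimum coverage probability is
$\inf c_J$, the infimum being over all $\beta$ and $\sigma$.

\medskip

\noindent {\bf Theorem 1.} For each of Methods 1--4 and each $L\subseteq J$, the following hold.

\smallskip

\noindent (a) $c_L(\beta,\sigma)$ depends on $(\beta,\sigma)$ only through
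$(\beta_j/\sigma)_{j\in L}$.

\smallskip

\noindent (b) Let $b_j=0$ for $j\in L$ and $b_j=1$ for $j\notin L$. For every $\beta$ and $\sigma$,
\begin{equation*}
\inf c_J\ \le\ \lim_{s\to\infty}c_J(\beta+sb,\sigma)\ =\ c_L(\beta,\sigma).
\end{equation*}

\noindent The proof is in Appendix A. The choice $L=\{\ell+1,\ldots,p\}$ gives Theorems 1 and 2
of Kabaila \& Giri (2009).

\bigskip

\begin{center}
{\large\bf 3. The finite sample upper bound on the minimum coverage probability}
\end{center}

We now take $L=\{p\}$; any index in $J$ can be given this label. Define
\begin{equation*}
\hat\Theta=a^T\hat\beta,\qquad
\rho=\text{Corr}(\hat\Theta,\hat\beta_p),\qquad
\gamma=\frac{\beta_p}{\sqrt{\text{var}(\hat\beta_p)}},\qquad
W=\sqrt{\frac{RSS}{m\sigma^2}},
\end{equation*}
where $\hat\beta_p$ is the last component of $\hat\beta$. Then $mW^2\sim\chi^2_m$. Write $f_W$
for the density of $W$ and $\phi$ for the standard normal density. With
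$Z\sim N\big(\rho(h-\gamma),1-\rho^2\big)$, which is a constant if $|\rho|=1$, put
\begin{align*}
k^\dag(h,w)&=P\big(|Z|\le t(m)\,w\big),\\
k(h,w)&=P\left(|Z-\rho h|\le t(m+1)\sqrt{\frac{(1-\rho^2)(mw^2+h^2)}{m+1}}\,\right).
\end{align*}
These are the functions $k^\dag$ and $k$ of Kabaila \& Giri, with the arguments $\gamma$ and
$\rho$ suppressed.

\medskip

\noindent {\bf Theorem 2.} For each of Methods 1--4, with $d$ as in the table,
$c_{\{p\}}(\beta,\sigma)$ equals
\begin{equation}
\label{formula}
C(\gamma,\rho)=1-\alpha+\int_0^\infty\!\!\int_{-d}^d
\big(k(wx,w)-k^\dag(wx,w)\big)\,\phi(wx-\gamma)\,w\,f_W(w)\,dx\,dw.
\end{equation}
The function $C$ is even in each of its arguments.

\medskip

\noindent The proof is in Appendix B. It is a condensed form of the calculation of Kabaila \&
Giri, arranged as in Kabaila \& Mainzer (2017, Section 3.3). Since $\gamma$ can take any real
value, Theorems 1(b) and 2 give the bound.

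\medskip

\noindent {\bf Corollary 1} (Kabaila \& Giri, 2009). For each of Methods 1--4, the minimum
coverage probability of the naive interval satisfies
\begin{equation*}
\inf c_J\ \le\ \inf_{\gamma\ge0}C(\gamma,|\rho|).
\end{equation*}

\bigskip

\begin{center}
{\large\bf 4. A numerical illustration}
\end{center}

When $|\rho|=1$ the bound can be read from a table of the $t$ distribution. The following
result is equivalent to Theorem 4 of Kabaila \& Giri (2009), which gives the bound as an integral
against $f_W$ and is stated there without proof.

\medskip

\noindent {\bf Theorem 3.} Let $\alpha_0=P(|T|\ge d)$ for $T\sim t_m$. Then
$\inf_{\gamma\ge0}C(\gamma,1)=\max(0,\alpha_0-\alpha)$.

\medskip

\noindent The proof is in Appendix C. For a nominal 95\% interval and Mallows' $C_P$, this bound
is 0.243 at $m=2$ and tends to 0.107 as $m\to\infty$. For adjusted $R^2$ the corresponding values
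are 0.373 and 0.267. For $t$-tests at the 5\% level it is 0 for every $m$.

\bigskip

\begin{center}
{\large\bf 5. Conclusion}
\end{center}

The passage from $2^{p-q}$ models to two rests on a deterministic property of least squares.
Normality is needed only to evaluate the two-model coverage probability. With the intervals and
the rule for ties of Section 2, the proof of Theorem 1 applies unchanged whenever
$\varepsilon/\sigma$ has a fixed distribution under which $RSS>0$ almost surely.

\bigskip

\begin{center}
{\large\bf Appendix A: Proof of Theorem 1}
\end{center}

\noindent (a) Let $b$ be any vector with $b_j=0$ for $j\in L$. Hold $\varepsilon$ fixed and
replace $\beta$ by $\beta+sb$, so that $Y$ becomes $Y+sXb$. If $K\subseteq L$, then $b$ satisfies
the constraints of model $K$, so $\hat\beta_K$ becomes $\hat\beta_K+sb$ and $RSS_K$ is unchanged.
Hence $Q(K)$ is unchanged for all $K\subseteq L$, and so is $K_L$. Both $I(K_L)$ and $\theta$
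move by $s\,a^Tb$. Therefore
\begin{equation}
\label{inv}
\text{the event }\{\theta\in I(K_L)\}\text{ does not depend on }s. \tag{A.1}
\end{equation}
Also, dividing $\beta$ and $\varepsilon$ by $\sigma$ divides $\theta$ and each $I(K)$ by $\sigma$
and preserves each $r_K$. These two invariances prove (a).

\medskip

\noindent (b) Now take $b_j=1$ for $j\notin L$ and let $s\to\infty$, with $\varepsilon$ still
fixed. If $K\not\subseteq L$, then $R_KXb\ne0$ because the columns of $X$ are linearly
independent. The residual sum of squares $\|R_KY+sR_KXb\|^2$ therefore tends to infinity,
while $RSS$ is constant. So $Q(K)\to\infty$ (for Method 4, apply this to the sets $\{j\}$
with $j\in K\setminus L$). As $Q(K)$ is constant for $K\subseteq L$, we have $K_J=K_L$ for all
large $s$. The indicator of $\{\theta\in I(K_J)\}$ thus converges to that of the event in
\eqref{inv}, and bounded convergence gives $c_J(\beta+sb,\sigma)\to c_L(\beta,\sigma)$.
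A limit of values of $c_J$ is at least $\inf c_J$. \hfill$\square$

\bigskip

\begin{center}
{\large\bf Appendix B: Proof of Theorem 2}
\end{center}

Substituting $r_\emptyset=1$ and $r_{\{p\}}=1+T_p^2/m$ in the table shows that
$Q(\{p\})<Q(\emptyset)$ exactly when $|T_p|<d$.

By rescaling, assume that $\sigma=1$ and that $g=X(X^TX)^{-1}a$ has length 1. Note that
$a^T=g^TX$ and $\hat\Theta=g^TY$. Let $u$ be the unit vector in the direction of $R_{\{p\}}x_p$,
and put
\begin{equation*}
G=\hat\Theta-\theta=g^T\varepsilon,\qquad H=u^TY=(u^Tx_p)\,\hat\beta_p .
\end{equation*}
Since $u^Tx_p>0$, the pair $(G,H)$ is normal with means $(0,\gamma)$, unit variances and
correlation $g^Tu=\rho$, and $T_p=H/W$. This pair is independent of $W$, because $g$ and $u$ lie
in the column space of $X$.

Deleting $x_p$ subtracts $Hu$ from the fitted vector. Hence
$a^T\hat\beta_{\{p\}}=\hat\Theta-\rho H$, $v(\{p\})=1-\rho^2$ and $RSS_{\{p\}}=mW^2+H^2$. The
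events that $I(\emptyset)$ and $I(\{p\})$ cover $\theta$ are therefore
\begin{equation*}
A=\big\{|G|\le t(m)W\big\},\qquad
B=\left\{|G-\rho H|\le t(m+1)\sqrt{\frac{(1-\rho^2)(mW^2+H^2)}{m+1}}\,\right\},
\end{equation*}
and
\begin{equation*}
c_{\{p\}}(\beta,\sigma)=P(A)+E\big[({\bf 1}_B-{\bf 1}_A)\,{\bf 1}_{\{|T_p|<d\}}\big].
\end{equation*}
Here $P(A)=1-\alpha$, and $(T_p,W)$ has density $\phi(wx-\gamma)\,w\,f_W(w)$ at $(x,w)$. Given
$(T_p,W)=(x,w)$, we have $H=wx$ and $G\sim N\big(\rho(wx-\gamma),1-\rho^2\big)$, so $B$ and $A$
have conditional probabilities $k(wx,w)$ and $k^\dag(wx,w)$. This proves \eqref{formula}.

Replacing $Z$ by $-Z$ shows that the integrand in \eqref{formula} is unchanged by
$\rho\mapsto-\rho$ and by $(x,\gamma)\mapsto(-x,-\gamma)$. So $C$ is even in $\rho$ and in
$\gamma$. \hfill$\square$

\bigskip

\begin{center}
{\large\bf Appendix C: Proof of Theorem 3}
\end{center}

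In the notation of Appendix B, $\rho=1$ gives $H=G+\gamma$, so $B$ is empty unless $\gamma=0$.
Thus
\begin{equation*}
C(\gamma,1)\ \ge\ P\big(A\cap\{|G+\gamma|\ge dW\}\big),
\end{equation*}
with equality for $\gamma>0$. An interval of given length has greatest $N(0,1)$ probability when
centred at 0, so conditioning on $W$ gives $P(|G+\gamma|\ge dW)\ge\alpha_0$. As $P(A)=1-\alpha$,
the right-hand side above is at least $\max(0,\alpha_0-\alpha)$. As $\gamma\downarrow0$, it tends
to $P\big(d\le|G|/W\le t(m)\big)=\max(0,\alpha_0-\alpha)$. \hfill$\square$

\bigskip

\begin{center}
{\large\sl References}
\end{center}

\rf HURVICH, C.M., \& TSAI, C-L. (1990). The impact of model selection on inference in linear
regression. {\it The American Statistician} {\bf 44}, 214--217.

\rf KABAILA, P. (2005). On the coverage probability of confidence intervals in regression after
variable selection. {\it Australian \& New Zealand Journal of Statistics} {\bf 47}, 549--562.

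\rf KABAILA, P. (2017). Upper bounds on the minimum coverage probability of model averaged tail
area confidence intervals in regression. arXiv:1702.05189.

\rf KABAILA, P., \& FARCHIONE, D. (2010). The coverage probability of confidence intervals in
regression after a preliminary F test. arXiv:1003.2439.

\rf KABAILA, P., \& GIRI, K. (2009). Upper bounds on the minimum coverage probability of
confidence intervals in regression after model selection. {\it Australian \& New Zealand Journal
of Statistics} {\bf 51}, 271--287. arXiv:0711.0993.

\rf KABAILA, P., \& LEEB, H. (2006). On the large-sample minimal coverage probability of
confidence intervals after model selection. {\it Journal of the American Statistical
Association} {\bf 101}, 619--629.

\rf KABAILA, P., \& MAINZER, R. (2017). Two sources of poor coverage of confidence intervals
after model selection. arXiv:1711.01739.

\end{document}
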